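\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bA}{\mathbf{A}}

\title{On Distant Data, the ReLU Neural Tangent Kernel\\ Extrapolates Polynomials up to Degree $d/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The neural tangent kernel of a ReLU network is not translation invariant. We ask how many samples it takes to undo a translation. Move a regression problem in $\R^d$, $d\ge3$, a distance $t\to\infty$ from the origin, and suppose that the target is a polynomial of degree $k\ge1$ along the direction of the move. We prove that the NTK interpolant learns the target if and only if the sample size $n$ satisfies $n\gg t^{2k(d-1)/d}$ when $k<d/2$, $n\gg t^{d-1}(\log t)^{-(d-1)/d}$ when $k=d/2$, and $n\gg t^{d-1}$ when $k>d/2$. If $k\le d/2$, the same samples make the network extrapolate the target correctly along that direction, over distances that grow without bound. If $k>d/2$, no number of samples does. In particular, a ReLU network extrapolates quadratics once $d\ge4$. For arbitrary noisy labels, ridge regression and population gradient flow pass through a finite sequence of plateaus. On each plateau the network is the least-squares polynomial of a fixed degree on the lines parallel to the translation.
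\end{abstract}

\section{Introduction}

Xu et al.\ \cite{xu} showed that a wide two-layer ReLU network in the \textit{neural tangent kernel} (NTK) regime \cite{jacot} becomes linear along every ray, far from its training data. Their theorem is usually read as saying that such a network cannot extrapolate a quadratic. Kim \cite{kim} pointed out that, since the kernel is not translation invariant, moving the data away from the origin is a different limit from moving the test point. That paper translates a fixed training set by a vector of length $t\to\infty$, observes that the Gram matrix becomes constant to leading order, and argues that the predictor becomes quadratic near the origin.

A constant Gram matrix cannot tell the inputs apart, although the translation has destroyed no information. This suggests a question: \textit{how much data does the network need in order to recover from the translation, and what does it learn on the way?}

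We give a sharp answer. The dependence of the target on the direction of translation is recovered one polynomial degree at a time, and each degree has its own sample threshold. The sequence stops at degree $d/2$, after which all remaining degrees arrive together. The degrees up to $d/2$ are exactly those that the network continues correctly outside the data. Thus the setting of \cite{kim} does produce quadratic extrapolation, and also cubic extrapolation when $d\ge6$, and so on. It takes place along the lines through the data that are parallel to the translation.

Section 2 fixes the setting and Section 3 states three theorems and three lemmas. After a fact about polynomials in \S A.1, the lemmas are proved in \S A.2--A.4 and the theorems in \S A.5--A.7.

\section{Preliminaries}

\textbf{Background on NTK:} For $x\in\R^d$ let $\hat x=(x,1)$. The NTK of the two-layer ReLU network of \cite{xu,kim} is, up to a constant factor,
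\[
K(x,x')=|\hat x||\hat x'|\,\kappa\Big(\frac{\hat x\cdot\hat x'}{|\hat x||\hat x'|}\Big),\qquad
\kappa(u)=\frac{2u(\pi-\arccos u)+\sqrt{1-u^2}}{\pi}.
\]
We use two results of Bietti and Mairal \cite[\S3.2]{bm}. First, the reproducing kernel Hilbert space (RKHS) $\cH$ of $K$ consists of the functions $F(x)=|\hat x|\Phi(\hat x/|\hat x|)$ with $\Phi$ in the RKHS of $\kappa$ on the sphere $S^d$, and $\|F\|_{\cH}$ is the least norm $\|\Phi\|_\kappa$ of such a $\Phi$. Second, the eigenvalue of $\kappa$ on spherical harmonics of degree $l$ is zero for odd $l\ge3$ and is asymptotic to a positive multiple of $l^{-d-1}$ for even $l$. It is positive for every even $l$, because the Taylor coefficients of $\kappa$ are nonnegative and the even ones are positive. Hence, with $m=(d+1)/2$,
\begin{equation}\label{sphere}
\|\Phi\|_{H^m(S^d)}\le C\|\Phi\|_\kappa\quad\text{for all }\Phi,\qquad
\|\Phi\|_\kappa\le C\|\Phi\|_{H^m(S^d)}\quad\text{for even }\Phi.
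\end{equation}
No other property of $\kappa$ is needed.

\medskip\noindent\textbf{Background on Sobolev Spaces:} Let $|G|_{m,A}$ be the top-order seminorm of $H^m(A)$. If $m$ is an integer, its square is $\sum_{|\alpha|=m}\int_A|\partial^\alpha G|^2$. Otherwise its square is
\[
\sum_{|\alpha|=m-1/2}\iint_{A\times A}\frac{|\partial^\alpha G(\zeta)-\partial^\alpha G(\zeta')|^2}{|\zeta-\zeta'|^{d+1}}\,d\zeta\,d\zeta'.
\]
In both cases $|G(\cdot/r)|^2_{m,rA}=r^{-1}|G|^2_{m,A}$. The following facts are standard for boxes, balls and $\R^d$ \cite{mclean}. The $H^m$ norm is equivalent to $\|G\|_{L^2}+|G|_m$. There is a bounded linear extension operator to $\R^d$. The space $H^m$ embeds in the H\"older space $C^{1/2}$. Fixed smooth multipliers and changes of variables act boundedly on relatively compact sets. We also use the Bramble--Hilbert lemma in the form of \cite{ds}, combined with this embedding: on a cube $A$ of side $h$,
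\begin{equation}\label{bh}
\min_{\deg P<m}\ \sup_A|G-P|\le Ch^{1/2}|G|_{m,A}.
\end{equation}

\medskip\noindent\textbf{Problem Setup:} Fix $d\ge3$ and a unit vector $v$. By rotation invariance we take $v$ to be the last coordinate vector, and we write $x=(z,s)\in\R^{d-1}\times\R$. Put $D=[-1,1]^d$ and $D'=[-1,1]^{d-1}$. Let $\mu$ be a probability measure with a bounded density that vanishes outside an open set $\Omega\subset D$ and is bounded away from zero on compact subsets of $\Omega$. The uniform distribution on any open subset of $D$ qualifies.

The test point $x_0$ and the inputs $x_1,\dots,x_n$ are independent with law $\mu$. As in \cite{kim}, the network is trained on the translated inputs $x_i+tv$, with labels $y_i$. We describe a network $F$ in coordinates that move with the data, $f(x)=F(x+tv)$, and we put $\|f\|_t^2=t\|F\|^2_{\cH}$. These functions form the RKHS $\cH_t$ of the kernel $K_t(x,x')=t^{-1}K(x+tv,x'+tv)$. Adding $\delta I$ to the Gram matrix of $K$ gives the ridge predictor
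\[
f_\delta=\operatorname*{arg\,min}_{f\in\cH_t}\ \sum_{i=1}^n(f(x_i)-y_i)^2+\frac\delta t\|f\|_t^2 .
\]
Its limit as $\delta\to0$ is the minimum-norm interpolant $f_{NTK}$. This is the infinitely wide network trained to convergence from zero output.

\medskip\noindent\textit{Clarifying the Targets:} A \textit{$v$-polynomial of degree at most $k$} is a function $\sum_{j\le k}a_j(z)s^j$ with measurable coefficients. It is a \textit{target of degree $k$} if the $a_j$ are smooth on $\R^{d-1}$ and $a_k$ does not vanish identically on $\Omega$. For example, $|x|^2$ is a target of degree $2$. A \textit{target of degree $\infty$} is a smooth function $g$ on $\R^d$ for which no derivative $\partial_s^jg$ vanishes identically on $\Omega$.

The $v$-polynomials of degree at most $k$ in $L^2(\mu)$ form a closed subspace $V_k$ (see \S A.1). Let $P_k$ be the orthogonal projection onto it. On almost every line that is parallel to $v$ and meets $\Omega$, the function $P_kg$ is the least-squares polynomial fit to $g$. We regard it as defined on the whole line.

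\medskip\noindent\textit{Clarifying the Notation:} Throughout, $t$ is large, limits are taken as $t\to\infty$, and $n$, $\delta$ and $R$ may depend on $t$. We write $a\ll b$ for $a/b\to0$. Probabilities refer to the training set and the test point together. Constants $C$ may depend on $d$, $\mu$ and the target. Define
\[
\Lambda_k=\begin{cases}t^{2k},&0\le k<d/2,\\ t^d/\log t,&k=d/2,\\ t^d,&d/2<k\le\infty,\end{cases}
\qquad\qquad N_k=\Lambda_k^{(d-1)/d}.
\]

\subsection{Related Work}

The translated training set is due to Kim \cite{kim}, who keeps $n$ fixed and evaluates at the origin. We do not use the theorem stated there, and we make no claim about the origin. Its argument keeps only the rank-one leading term of the Gram matrix, while our thresholds come from the remaining terms. Xu et al.\ \cite{xu} prove correct extrapolation for linear targets when the data cover all directions. Wu et al.\ \cite{wu} obtain polynomial extrapolation by adding Hadamard products to the architecture. We keep the plain ReLU network and use data concentrated around one direction. That a nonzero input mean slows training goes back to LeCun, Kanter and Solla \cite{lecun}.

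The closest mathematical work concerns the \textit{flat limit}, in which the length scale of a kernel tends to infinity \cite{df,song,bu,batu}. There, polynomial fits and splines appear in stages on a fixed design. For a kernel with a cusp of order $|x-x'|$, as ours has, the only polynomial stage in that theory is the constant. The stages found here need $n\to\infty$, are infinite-dimensional, and grow in number with $d$. Sanz-Alonso \cite{sanz} gives sharp finite-sample bounds in terms of an isotropic length scale, for quasi-uniform designs on a torus. He, Tsai and Ward \cite{htw} study how networks behave normal to a subspace near which the data lie. The degree-by-degree staircase of Ghorbani et al.\ \cite{gmmm} arises as $d\to\infty$, whereas our dimension is fixed. We know of no earlier sample threshold in terms of $t$, and of no earlier proof that the ReLU NTK extrapolates nonlinear polynomials over unbounded distances.

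Several tools are borrowed. The lift to the sphere is as in Bach \cite{bach}. The local polynomial argument in \S A.5 adapts that of Narcowich, Ward and Wendland \cite{nww} to flat cells. Interpolation by bumps at the nearest-neighbor scale follows Rakhlin and Zhai \cite{rz} and Buchholz \cite{buchholz}. The leave-one-out identities \cite{wahba} and the logarithmic cutoff in \S A.3 are classical.

\section{Theoretical Contributions}

\begin{remark}
On the sphere $S^d$, the translated data occupy a region of width about $t^{-1}$ in $d-1$ directions and about $t^{-2}$ in the direction that corresponds to $v$. After magnification by $t$, the network solves an $H^m$ problem on a slab of thickness about $1/t$.
\end{remark}

\noindent\textit{Origin of the Cutoff:} A function in $H^m(\R^d)$ has a normal derivative of order $k$ on a hyperplane when $k<m-\frac12=d/2$. A target of such a degree can be fitted by prescribing normal derivatives on the slab, and these persist well beyond it. A target of higher degree is fitted more cheaply by a thin layer around the slab, and its leading term is lost outside the layer.

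\begin{theorem}\label{main}
Let $g$ be a target of degree $k\in\{1,2,\dots,\infty\}$ and let $y_i=g(x_i)$.
\begin{enumerate}
\item[(i)] $f_{NTK}(x_0)-g(x_0)\to0$ in probability if and only if $n\gg N_k$.
\item[(ii)] Let $k\le d/2$ and $n\gg N_k$. Then
\[
\frac{f_{NTK}(x_0+Rv)-g(x_0+Rv)}{(1+|R|)^k}\to0\quad\text{in probability},
\]
provided that $|R|\ll t$ when $k<d/2$, and that $\log(1+|R|)\ll\log t$ when $k=d/2$. In contrast, $f_{NTK}(x_0+Rv)/R^k\to0$ if $k\ge2$ and $R/t\to+\infty$.
\item[(iii)] Let $k>d/2$ and $n\gg N_k$. If $2\le|R|\le t/4$, then $f_{NTK}(x_0+Rv)\big/\big(|R|^{d/2}\sqrt{\log|R|}\big)$ is bounded in probability.
\end{enumerate}
\end{theorem}

For finite $k$ we have $g(x_0+Rv)/R^k\to a_k(z_0)$ as $|R|\to\infty$. So, wherever $a_k(z_0)\ne0$, the ratio of prediction to target tends to $1$ in the range of (ii) and to $0$ in the range of (iii). For instance, take $g(x)=|x|^2$. If $d=5$, it is learned exactly when $n\gg t^{16/5}$, and it is then extrapolated over every distance $o(t)$. If $d=3$, it is learned exactly when $n\gg t^2$, and no sample size yields extrapolation.

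The labels in Theorem~\ref{main} move with the inputs, so that only the translation changes with $t$. In \cite{kim} the labels are $g(x_i+tv)$. For $k<d/2$, sufficiency in (i) and the displayed limit in (ii) hold under that convention as well, with $g(\cdot+tv)$ in place of $g$ (see the end of \S A.5).

The next theorem shows that tuning cannot lower the order of the thresholds.

\begin{theorem}\label{barrier}
Let the labels be arbitrary with $|y_i|\le1$. Let $f$ be $f_{NTK}$, a ridge predictor, or the state of kernel gradient flow on the training loss, started at zero. The ridge or the stopping time may depend on the data. Then, for $0\le k\le d/2$,
\[
\E\,\|f-P_kf\|^2_{L^2(\mu)}\le C\,(n/N_{k+1})^{d/(d-1)} .
\]
\end{theorem}

The last theorem identifies what is learned from general labels. By population gradient flow we mean the solution of $\partial_\tau f=\int K(\cdot+tv,x+tv)(g(x)-f(x))\,d\mu(x)$ started at zero.

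\begin{theorem}\label{stairs}
Let the pairs $(x_i,y_i)$ be independent with a fixed law such that $x_i\sim\mu$ and $\E y_i^2<\infty$. Put $g(x)=\E[y_i\mid x_i=x]$. Let $f$ be either
\begin{enumerate}
\item[(a)] the ridge predictor $f_\delta$, where $\sigma:=nt/\delta$ satisfies $\sigma\ll n^{d/(d-1)}$, or
\item[(b)] the population gradient flow at time $\tau$, where $\sigma:=t\tau$.
\end{enumerate}
If $0\le k\le d/2$ and $\Lambda_k\ll\sigma\ll\Lambda_{k+1}$, then for every fixed $R\in\R$,
\[
f(x_0+Rv)\to(P_kg)(x_0+Rv)\quad\text{in probability}.
\]
In case (b), if instead $\sigma\gg t^d$, then $f\to g$ in $L^2(\mu)$.
\end{theorem}

A ridge satisfying these conditions exists whenever $n\gg N_k$, so noise does not raise the thresholds for $k\le d/2$. In case (b), degree $k<d/2$ is acquired at time $t^{2k-1}$, and the degrees above $d/2$ at time $t^{d-1}$. For example, if $d=5$ and $t^3\ll\tau\ll t^4$, the network extrapolates along $v$ by the best quadratic fit, whatever the target.

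\medskip\noindent\textit{Proof Sketch:} Lemma~\ref{slab} makes Remark 1 precise. Lemma~\ref{degree} shows that degree $k$ costs a squared norm of order $\Lambda_k$. Lemma~\ref{memo} shows that memorizing $n$ labels costs at most $n^{d/(d-1)}$. The two costs are equal at $n=N_k$. Below that point the interpolant has too little norm to contain a term of degree $k$. Above it the samples are dense enough to control the error, and a Taylor estimate carries this control outside the data. The borderline case $n\asymp N_k$ needs Lemma~\ref{memo}(b): an interpolant that generalizes must be much cheaper than memorization.

For $f\in\cH_t$, write
\[
G_f(z,u)=f(z,tu),\qquad M(f)=\|f\|_t+\min_D|f|,\qquad U=(-2,2)^{d-1}\times(-\tfrac12,\tfrac12).
\]

\begin{lemma}\label{slab}
(a) Every $f\in\cH_t$ satisfies $\|G_f\|_{H^m(U)}\le CM(f)$, and $|f(z,s)|\le C(1+s/t)M(f)$ for $z\in D'$ and $s\ge0$.

(b) For every $G\in H^m(\R^d)$ there is $f\in\cH_t$ with $G_f=G$ on $U$ and $\|f\|_t\le C\|G\|_{H^m(\R^d)}$.
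\end{lemma}

\begin{lemma}\label{degree}
(a) For every target $g$ of degree at most $k$, where $0\le k\le\infty$, there is $g_t\in\cH_t$ with $g_t=g$ on $D$ and $\|g_t\|_t^2\le C\Lambda_k$.

(b) Let $0\le k\le d/2$. To each $f\in\cH_t$ one can assign, linearly, a $v$-polynomial $q$ of degree at most $k$ such that, for $1\le\rho<t/2$,
\begin{equation}\label{taylor}
\int_{D'}\sup_{|s|\le\rho}|f(z,s)-q(z,s)|^2\,dz\le CM(f)^2\min\Big\{\frac{\rho^{2k+2}}{\Lambda_{k+1}},\ \frac{\rho^{2k}\,\omega_k(\rho)}{\Lambda_k}\Big\}.
\end{equation}
Here $\omega_k(\rho)=\rho/t$ if $k<d/2$, and $\omega_k(\rho)=(1+\log\rho)/\log t$ if $k=d/2$.
\end{lemma}

\begin{lemma}\label{memo}
Almost surely the Gram matrix is invertible.

(a) For arbitrary labels with $|y_i|\le1$, we have $\E\|f_{NTK}\|_t^2\le Cn^{d/(d-1)}$.

(b) If $y_i=g(x_i)$ for a target $g$, then $\E\|f_{NTK}\|_t^2\le Cn^{d/(d-1)}\mathcal R^{1/3}$, where
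\[
\mathcal R=\E\min\{1,|f_{NTK}(x_0)-g(x_0)|^2\}.
\]
\end{lemma}

\section{Conclusion}

Translating the data by $t$ makes the ReLU NTK need more than a constant multiple of $t^{d-1}$ samples for a general smooth target. Targets of degree at most $d/2$ along the translation need fewer, and these are the polynomial targets that the network extrapolates. For degrees $2\le k<d/2$, extrapolation holds at distances much smaller than $t$ and fails at outward distances much larger than $t$, which agrees with the eventual linearity proved in \cite{xu}.

Our results take the width to infinity before $t$, and Theorem~\ref{main} concerns convergence in probability rather than in mean square. We have not determined the limiting predictor at the thresholds themselves. We have also left out $d\le2$, where the moment bound in \S A.4 fails.

\appendix
\section{Proofs}

\subsection{Coefficients of $v$-Polynomials}

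\textit{Let $q_t$ be random $v$-polynomials of degree at most $k$, independent of $x_0$, with coefficient vectors $a_t(z)\in\R^{k+1}$. If $q_t(x_0)$ tends to zero in probability, or is bounded in probability, then the same is true of $a_t(z_0)$.}

\begin{proof}
For every interval $I$ there is $c>0$ such that
\[
\int_I\min\Big\{1,\Big|\sum_{j\le k} a_js^j\Big|^2\Big\}\,ds\ge c\min\{1,|a|^2\}.
\]
This follows from compactness when $|a|=1$. The general case follows from $\min\{1,\alpha\beta\}\ge\min\{1,\alpha\}\min\{1,\beta\}$ for $\alpha,\beta\ge0$. Let $B\subset\Omega$ be a closed axis-parallel cube. The density is bounded above and away from zero on $B$, so
\[
\E\big[1_B(x_0)\min\{1,|a_t(z_0)|^2\}\big]\le C_B\,\E\min\{1,q_t(x_0)^2\}.
\]
Finitely many such cubes carry all but an arbitrarily small part of the mass of $\mu$. This proves the first claim. The second follows by applying the first to $\epsilon_tq_t$ for every deterministic $\epsilon_t\to0$.
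\end{proof}

If a sequence of $v$-polynomials of degree at most $k$ converges in $\mu$-measure, then its coefficients are therefore Cauchy in measure, and its limit is again such a polynomial. In particular $V_k$ is closed. Also, the $v$-polynomials with smooth coefficients are dense in $V_k$: multiply by the indicator of $\{|a(z)|\le L\}$ with $L$ large, and then approximate each coefficient in $L^2(D')$.

\subsection{Proof of Lemma \ref{slab}}

For $\zeta=(\zeta',\zeta_d)\in\R^d$ and a function $\Phi$ on $S^d$, put
\[
\Psi(\zeta)=\sqrt{1+|\zeta|^2}\ \Phi\Big(\frac{(\zeta',1,\zeta_d)}{\sqrt{1+|\zeta|^2}}\Big).
\]
This is $\Phi$ in a fixed chart of an open hemisphere, multiplied by a smooth positive function. If $F(x)=|\hat x|\Phi(\hat x/|\hat x|)$, then $F(z,r)=r\Psi(z/r,1/r)$ for $r>0$. Taking $r=t(1+u)$ gives
\begin{equation}\label{chart}
G_f(z,u)=(1+u)\,t\,\Psi\big(\Pi(z,u)/t\big),\qquad \Pi(z,u)=\frac{(z,1)}{1+u}.
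\end{equation}
The map $\Pi$ is a diffeomorphism of $\{u>-1\}$ onto $\{\zeta_d>0\}$, and it does not depend on $t$.

(a) Choose $\Phi$ of least norm. By \eqref{sphere}, the $H^m$ norm of $\Psi$ on the unit ball is at most $Ct^{-1/2}\|f\|_t$. Fix a ball $B$, centered at zero, that contains $\Pi([-2,2]^{d-1}\times[-\frac12,\infty))$. On $B$ put $W(\zeta)=t(\Psi(\zeta/t)-\Psi(0))$. The scaling of the seminorm gives $|W|_{m,B}\le C\|f\|_t$, and the $C^{1/2}$ embedding gives $\sup_B|W|\le C\|f\|_t$. Hence $\|W\|_{H^m(B)}\le C\|f\|_t$. By \eqref{chart},
\[
G_f=(1+u)(c+W\circ\Pi),\qquad c=t\Psi(0).
\]
Evaluating at a point that corresponds to a minimizer of $|f|$ on $D$ gives $|c|\le CM(f)$. Both claims follow.

(b) Fix a smooth cutoff $\chi$ that equals $1$ on $U$ and has compact support in $\{u>-1\}$. Put $W=(\chi G/(1+u))\circ\Pi^{-1}$, extended by zero. It is supported in a fixed ball, and $\|W\|_{H^m}\le C\|G\|_{H^m}$. For large $t$, the function $\Psi(\zeta)=t^{-1}W(t\zeta)$ is supported in $\{|\zeta|\le\frac12\}$, and $\|\Psi\|_{H^m}\le Ct^{-1/2}\|W\|_{H^m}$. Extend the corresponding $\Phi$ evenly to $S^d$. Then \eqref{sphere} gives $\|F\|_{\cH}\le Ct^{-1/2}\|G\|_{H^m}$, and \eqref{chart} gives $G_f=G$ on $U$. \qed

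\subsection{Proof of Lemma \ref{degree}}

(a) By Lemma~\ref{slab}(b), it suffices to find $G$ with $G(z,s/t)=g(z,s)$ on $D$ and $\|G\|_{H^m}^2\le C\Lambda_k$. Let $\chi$ be a smooth compactly supported function on $\R$ that equals $1$ on $[-1,1]$.

If $k>d/2$, we may cut off $g$ outside $D$ so that it has compact support. Then $G(z,u)=g(z,tu)$ has squared norm at most $Ct^{2m-1}=Ct^d$.

If $k\le d/2$, we may assume that the $a_j$ have compact support. A term $a_j(z)s^j$ with $j<d/2$ is represented by $t^ja_j(z)u^j\chi(u)$, whose squared norm is at most $Ct^{2j}\le C\Lambda_k$. It remains to treat $j=k=d/2$, for which $2m=2k+1$. Put
\[
J=\lfloor\log_2t\rfloor,\qquad w_l(u)=u^k\chi(2^lu),\qquad w=\frac1J\sum_{l=0}^{J-1}w_l .
\]
Then $w(u)=u^k$ for $|u|\le1/t$, and $\|w\|_{L^2}\le C/J$. The function $\gamma(\eta)=|\eta|^{k+1}|\widehat{w_0}(\eta)|$ is at most $C\min\{|\eta|,|\eta|^{-1}\}$, so $\sum_l\gamma(2^{-l}\eta)\le C$. Since $|\eta|^{k+1}|\widehat{w_l}(\eta)|=\gamma(2^{-l}\eta)$,
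\[
\int|\eta|^{2k+1}|\widehat w|^2d\eta\le\frac1{J^2}\int\Big(\sum_{l<J}\gamma(2^{-l}\eta)\Big)^2\frac{d\eta}{|\eta|}
\le\frac C{J^2}\sum_{l<J}\int\gamma(2^{-l}\eta)\frac{d\eta}{|\eta|}\le\frac CJ .
\]
Thus $t^ka_k(z)w(u)$ has squared norm at most $Ct^d/\log t$.

(b) Extend $G_f$ from $U$ to $G\in H^m(\R^d)$ by a fixed extension operator. By Plancherel's theorem and Lemma~\ref{slab}(a),
\begin{equation}\label{lines}
\int\|G(z,\cdot)\|^2_{H^m(\R)}\,dz\le CM(f)^2 .
\end{equation}
For almost every $z$, put $w=G(z,\cdot)$ and
\[
q(z,s)=\frac1{2\pi}\int_{|\eta|\le t}\widehat w(\eta)\sum_{j\le k}\frac{(i\eta s/t)^j}{j!}\,d\eta .
\]
For $z\in D'$ and $|s|\le\rho$ we have $f(z,s)=w(s/t)$. The error of the Taylor polynomial of degree $k$ of $e^{i\alpha}$ is at most $2\min\{|\alpha|^{k+1},|\alpha|^k\}$. Fourier inversion and the Cauchy--Schwarz inequality therefore give
\[
\sup_{|s|\le\rho}|f-q|^2\le C\|w\|_{H^m}^2\,(t^{-d}+\mathcal I),\qquad
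\mathcal I=\int_0^t\frac{\min\{(\rho\eta/t)^{2k+2},(\rho\eta/t)^{2k}\}}{(1+\eta)^{d+1}}\,d\eta .
\]
The term $t^{-d}$ comes from $|\eta|>t$, and it is at most either entry of the minimum in \eqref{taylor}.

Using the first power in $\mathcal I$ throughout gives $\mathcal I\le C\rho^{2k+2}/\Lambda_{k+1}$. The three cases of $\Lambda_{k+1}$ correspond to $2k+2<d$, $2k+2=d$ and $2k+2>d$. Alternatively, split the integral at $\eta=t/\rho$. If $2k\le d-1$, then
\[
\mathcal I\le(\rho/t)^{2k+2}\int_0^{t/\rho}d\eta+(\rho/t)^{2k}\int_{t/\rho}^\infty\frac{d\eta}{\eta^2}=2(\rho/t)^{2k+1}.
\]
If $2k=d$, then
\[
\mathcal I\le(\rho/t)^{2k+2}\int_0^{t/\rho}\eta\,d\eta+(\rho/t)^{2k}\int_{t/\rho}^t\frac{d\eta}\eta\le(\rho/t)^{2k}(1+\log\rho).
\]
Integrating over $z$ and using \eqref{lines} proves \eqref{taylor}. \qed

\subsection{Proof of Lemma \ref{memo}}

We work with all $n+1$ points $x_0,\dots,x_n$. Put $r_i=\min\{1,\min_{j\ne i}|z_i-z_j|\}$. The density of $z_i$ is bounded, so $\mathbb P(r_i<r)\le Cnr^{d-1}$. Since $d-1>3/2$, integrating this tail bound gives
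\begin{equation}\label{nn}
\big(\E\,r_i^{-3/2}\big)^{2/3}\le Cn^{1/(d-1)} .
\end{equation}
Fix a smooth function $\beta$ on $\R^d$ that is supported in the ball of radius $1/3$ and has $\beta(0)=1$. The bumps $\beta_i(z,u)=\beta((z-z_i,u-s_i/t)/r_i)$ have disjoint supports. At most two of them contribute to any pair of points in the double integral that defines the fractional seminorm. So $|\sum c_i\beta_i|_m^2\le2\sum c_i^2|\beta_i|_m^2$, whether or not $m$ is an integer. By scaling and Lemma~\ref{slab}(b), for each $c\in\R^{n+1}$ there is $b_c\in\cH_t$ with
\begin{equation}\label{bump}
b_c(x_i)=c_i\ \text{ for all }i,\qquad\|b_c\|_t^2\le C\sum_ic_i^2/r_i .
\end{equation}
Hence the Gram matrix $\bK$ of $K_t$ on these points is invertible. Part (a) follows from \eqref{nn}, \eqref{bump} and the minimality of $f_{NTK}$.

For (b), put $y_0=g(x_0)$ and let $\bar f=\sum_i\alpha_iK_t(\cdot,x_i)$ interpolate all $n+1$ labels. Let $f^{(i)}$ be the minimum-norm interpolant with point $i$ left out, and put $e_i=y_i-f^{(i)}(x_i)$. The function $\bar f-f^{(i)}$ equals $e_i$ at $x_i$, vanishes at the other points, and has $i$-th coefficient $\alpha_i$. Therefore $\alpha_i=e_i(\bK^{-1})_{ii}$. Now $(\bK^{-1})_{ii}$ is the least squared norm of an interpolant of the $i$-th unit vector, so \eqref{bump} gives $|\alpha_i|\le C|e_i|/r_i$.

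Put $c_i=y_i$ if $|e_i|>1$, and $c_i=0$ otherwise. The labels are bounded, so
\[
\|\bar f\|_t^2=\sum_i\alpha_iy_i=\langle\bar f,b_c\rangle_t+\sum_{|e_i|\le1}\alpha_iy_i
\le\frac12\|\bar f\|_t^2+C\sum_i\frac{\min\{1,|e_i|\}}{r_i}.
\]
By exchangeability, H\"older's inequality and \eqref{nn},
\[
\E\|\bar f\|_t^2\le Cn\cdot n^{1/(d-1)}\big(\E\min\{1,|e_0|^3\}\big)^{1/3}\le Cn^{d/(d-1)}\mathcal R^{1/3}.
\]
Here we used $f^{(0)}=f_{NTK}$. Finally, $\|f_{NTK}\|_t\le\|\bar f\|_t$. \qed

\subsection{Proof of Theorem \ref{main}}

Write $f=f_{NTK}$ and take $g_t$ from Lemma~\ref{degree}(a). By minimality $\|f\|_t\le\|g_t\|_t$. The error $\phi=f-g_t$ vanishes at the training inputs, and $f(x_1)=y_1$. Thus
\begin{equation}\label{budget}
M(f)^2\le C\Lambda_k,\qquad\|G_\phi\|^2_{H^m(U)}\le C\Lambda_k .
\end{equation}

\noindent\textit{Sufficiency in (i).} There is an integer $L=L(d)$ with the following property. If a box is cut into $L^d$ congruent subboxes, then a polynomial of degree less than $m$ varies on each subbox by at most half of its sup norm on the box. For the unit cube this follows from the equivalence of norms in finite dimension. By affine invariance it holds for every box, however flat. Call a box \textit{good} if each of its subboxes contains a training input. On a good box $Q$, every such polynomial satisfies
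\begin{equation}\label{norming}
\sup_Q|P|\le2\max_{i\ge1:\,x_i\in Q}|P(x_i)| .
\end{equation}

Suppose that $n\gg N_k$. Fix $\theta\in(0,1)$ and a closed cube $B=B'\times I\subset\Omega$ of side $b$. For large $t$, choose $h$ between $\frac12\theta\Lambda_k^{-1/d}$ and $\theta\Lambda_k^{-1/d}$ so that $b/h$ is an integer. Cut $B'$ into cubes of side $h$, and cut $I$ into $\lceil b/(th)\rceil$ intervals of equal length $\ell$. Then $\frac12\min\{b,th\}\le\ell\le\min\{b,th\}$. Call the products \textit{cells}. Since $\Lambda_k\le t^d$, we have $th\ge\theta/2$, so each cell has volume $h^{d-1}\ell\ge c/N_k$ with $c=c(\theta,B)>0$. Each cell is therefore good with probability at least $1-L^d\exp(-c'n/N_k)$, where $c'>0$ does not depend on $t$ or on the cell.

The map $(z,s)\mapsto(z,s/t)$ sends each cell $Q$ into the cube $\tilde Q\subset U$ of side $h$ that shares the lowest corner of the image. Almost every point lies in at most two of these cubes. Apply \eqref{bh} to $G_\phi$ on $\tilde Q$. This gives a polynomial $P$ in $(z,s)$ of degree less than $m$ with $\sup_Q|\phi-P|\le Ch^{1/2}|G_\phi|_{m,\tilde Q}$. If $Q$ is good, then \eqref{norming} and $\phi(x_i)=0$ give $\sup_Q|\phi|\le3\sup_Q|\phi-P|$. By \eqref{budget},
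\[
\sum_{Q\text{ good}}\int_Q\phi^2\,d\mu\le Ch^{d-1}\ell\cdot h\sum_Q|G_\phi|^2_{m,\tilde Q}\le Ch^d\Lambda_k\le C\theta^d ,
\]
with $C$ independent of $\theta$. The expected mass of the other cells tends to zero. Hence $\limsup\E\int_B\min\{1,\phi^2\}\,d\mu\le C\theta^d$. Let $\theta\to0$, and then exhaust $\Omega$ by finite unions of cubes.

\medskip\noindent\textit{Necessity in (i).} Suppose that $f(x_0)-g(x_0)\to0$ in probability, so that $\mathcal R\to0$, and that $n\le CN_k$ along a sequence of values of $t$. Along this sequence, Lemma~\ref{memo}(b) gives $\E M(f)^2\ll\Lambda_k$. Put $j=\min\{k-1,\lfloor d/2\rfloor\}$, so that $\Lambda_{j+1}=\Lambda_k$. The first bound in \eqref{taylor}, with degree $j$ and $\rho=1$, provides $v$-polynomials $q$ of degree at most $j$ such that $q(x_0)\to g(x_0)$ in probability. Choosing a suitable realization for each $t$ gives a deterministic sequence that converges to $g$ in $\mu$-measure. By \S A.1, $g$ agrees almost everywhere on $\Omega$ with a $v$-polynomial of degree at most $j$. So $\partial_s^{j+1}g=0$ on $\Omega$. This is impossible, because $g$ has degree $k\ge j+1$.

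\medskip\noindent\textit{Part (ii).} Take $q$ of degree at most $k$ from Lemma~\ref{degree}(b). By \eqref{budget}, the second bound in \eqref{taylor}, and the boundedness of the density of $z_0$,
\begin{equation}\label{out}
\E\sup_{|s|\le\rho}|f(z_0,s)-q(z_0,s)|^2\le C\rho^{2k}\omega_k(\rho).
\end{equation}
Taking $\rho=1$ and using (i) shows that $(q-g)(x_0)\to0$ in probability. By \S A.1, the coefficients of $q-g$ at $z_0$ tend to zero in probability. Hence so does $(q-g)(x_0+Rv)/(1+|R|)^k$. Now apply \eqref{out} with $\rho=1+|R|$. The hypothesis on $R$ says that $\omega_k(\rho)\to0$, which proves the displayed limit. If $R/t\to+\infty$, then Lemma~\ref{slab}(a) and \eqref{budget} give $|f(x_0+Rv)|\le CRt^{k-1}$. This is $o(R^k)$ for $k\ge2$.

\medskip\noindent\textit{Part (iii).} Take $q$ from Lemma~\ref{degree}(b) with degree $j=\lfloor d/2\rfloor$. Here $M(f)^2\le Ct^d=C\Lambda_{j+1}$. The first bound in \eqref{taylor} with $\rho=1$, together with (i), shows that $q(x_0)$ is bounded in probability. By \S A.1, so is $q(x_0+Rv)/|R|^j$. The second bound in \eqref{taylor}, with $\rho=1+|R|$, gives
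\[
\E|(f-q)(x_0+Rv)|^2\le Ct^d\rho^{2j}\omega_j(\rho)/\Lambda_j\le C\rho^d(1+\log\rho)
\]
for both parities of $d$. This proves (iii). \qed

\medskip\noindent\textit{The labels of \cite{kim}.} Let $k<d/2$ and $y_i=g(x_i+tv)$. The function $g(\cdot+tv)$ is a $v$-polynomial of degree $k$. In the variables $(z,u)$ it equals $\sum_ja_j(z)t^j(1+u)^j$, which has $H^m$ norm at most $Ct^k$ after a fixed cutoff. The labels are also at most $Ct^k$ in size. So \eqref{budget} still holds, and the proofs of sufficiency and of the displayed limit in (ii) apply unchanged.

\subsection{Proof of Theorem \ref{barrier}}

Let $\bK$ be the Gram matrix of $K_t$ on $x_1,\dots,x_n$. Each predictor in the statement has coefficient vector $\bK^{-1}\psi(\bK)y$ for some function $0\le\psi\le1$. The three cases are $\psi=1$, $\psi(\lambda)=\lambda/(\lambda+\delta/t)$, and $\psi(\lambda)=1-e^{-c\lambda}$ with $c\ge0$. Hence $\|f\|_t\le\|f_{NTK}\|_t$ and $\sum_if(x_i)^2\le n$. It follows that $M(f)\le\|f_{NTK}\|_t+1$, whichever $\psi$ is chosen. Lemma~\ref{memo}(a) and the first bound in \eqref{taylor}, with $\rho=1$, give $\E\|f-P_kf\|^2_{L^2(\mu)}\le Cn^{d/(d-1)}/\Lambda_{k+1}$. \qed

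\subsection{Proof of Theorem \ref{stairs}}

Assume that $\Lambda_k\ll\sigma\ll\Lambda_{k+1}$, so that $1\ll\sigma\ll t^d$. In both cases we shall show that
\begin{equation}\label{goal}
\E M(f)^2\le C\sigma\qquad\text{and}\qquad f(x_0)\to(P_kg)(x_0)\ \text{ in probability}.
\end{equation}
This suffices. Indeed, \eqref{taylor} then gives $q$ of degree at most $k$ with $(f-q)(x_0+Rv)\to0$ in probability for every fixed $R$. The case $R=0$ and \S A.1 show that the coefficients of $q-P_kg$ at $z_0$ tend to zero in probability.

\medskip\noindent\textit{Case (b).} Let $\iota:\cH_t\to L^2(\mu)$ be the restriction map. Put $T=\iota\iota^*$ and $S=I-e^{-\sigma T}$. Then $S$ is a self-adjoint contraction, $f=\iota^*\int_0^\sigma e^{-rT}g\,dr$, and $\iota f=Sg$. By the spectral theorem,
\[
\|f\|_t^2\le\sup_{\lambda>0}\frac{(1-e^{-\sigma\lambda})^2}{\lambda}\,\|g\|^2\le\sigma\|g\|^2,\qquad
\|(I-S)\iota\|^2\le\sup_{\lambda>0}\lambda e^{-2\sigma\lambda}\le\frac1\sigma .
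\]
Also $\min_D|f|\le\|Sg\|\le\|g\|$, so $M(f)^2\le C\sigma\|g\|^2$. This holds for every $g\in L^2(\mu)$, so \eqref{taylor} gives $\|(I-P_k)S\|^2\le C\sigma/\Lambda_{k+1}\to0$ in operator norm. Taking adjoints, $S(I-P_k)\to0$.

If $p\in V_k$ has smooth coefficients, then Lemma~\ref{degree}(a) gives $\|p-Sp\|^2\le C_p\Lambda_k/\sigma\to0$. By density, $SP_kg\to P_kg$. Thus $Sg\to P_kg$, which proves \eqref{goal}. If instead $\sigma\gg t^d$, the same estimate applies to every smooth $p$, and so $Sg\to g$.

\medskip\noindent\textit{Case (a).} Adjoin an independent test pair $(x_0,y_0)$. Let $\bK$ be the Gram matrix of $K_t$ on all $n+1$ points, and put $\bA=\bK(\bK+(n/\sigma)I)^{-1}$. For $\xi\in\R^{n+1}$, let $f^\xi$ be the ridge fit to the labels $\xi_1,\dots,\xi_n$, so that $f=f^y$. If $\xi_0$ is replaced by $f^\xi(x_0)$, then $f^\xi$ is also the ridge fit on all $n+1$ points. This gives the leave-one-out identity
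\begin{equation}\label{loo}
(\bA\xi)_0=\bA_{00}\xi_0+(1-\bA_{00})f^\xi(x_0).
\end{equation}
Comparison with the zero function gives $\|f^\xi\|_t^2\le\frac\sigma n\sum_{i\ge1}\xi_i^2$, and the fitted values have no larger Euclidean norm than the labels. Hence
\begin{equation}\label{ridge}
M(f^\xi)^2\le\frac{C\sigma}n\sum_{i=1}^n\xi_i^2 ,
\end{equation}
which proves the first half of \eqref{goal}.

\smallskip\textit{Step 1: $\E\bA_{00}\to0$.} Put $h=\sigma^{-1/d}\in[1/t,1]$ and choose an $h$-net of $D'$ with at most $Ch^{1-d}$ points. Let $\mathcal Z\subset\cH_t$ consist of the functions that vanish at $(z,0)$ for every $z$ in the net. By Lemma~\ref{slab}(a) and the $C^{1/2}$ embedding, $\sup_D\phi^2\le Ch\|\phi\|_t^2$ for $\phi\in\mathcal Z$. The splitting $\cH_t=\mathcal Z^\perp\oplus\mathcal Z$ therefore writes $\bK$ as a sum of two positive semidefinite matrices. The first has rank at most $Ch^{1-d}$, and the second has trace at most $Cnh$. By Weyl's inequalities,
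\[
\operatorname{tr}\bA\le Ch^{1-d}+\frac\sigma n\,Cnh\le C\sigma^{(d-1)/d}\ll n .
\]
The claim follows by exchangeability.

\smallskip\textit{Step 2: the residual is suppressed.} Put $\xi_i=y_i-(P_kg)(x_i)$. Since $0\preceq\bA\preceq I$, exchangeability gives
\[
\E(\bA\xi)_0^2\le\E\,\xi_0(\bA\xi)_0\le\E\xi_0^2 .
\]
Put $Z=(1-\bA_{00})f^\xi(x_0)$. By \eqref{loo}, $Z$ is bounded in $L^2$, and the middle term above equals $\E\bA_{00}\xi_0^2+\E\xi_0Z$. The first summand tends to zero by Step 1 and dominated convergence. We show that the second does too.

By \eqref{ridge} and \eqref{taylor}, there is a $v$-polynomial $q$ of degree at most $k$, determined by the training set, with $\E|(f^\xi-q)(x_0)|^2\to0$. By Step 1 and the bound on $Z$, the value $f^\xi(x_0)$ is bounded in probability. By \S A.1, so is the coefficient vector $a(z_0)$ of $q$. Fix $L$ and let $\mathcal E$ be the event $|a(z_0)|\le L$. Given the training set, $q\,1_{\{|a|\le L\}}$ lies in $V_k$, and so $\E[\xi_0q(x_0)1_{\mathcal E}]=0$. Since $q(x_0)$ is bounded on $\mathcal E$,
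\[
(Z-q(x_0))1_{\mathcal E}=\big[(1-\bA_{00})(f^\xi-q)(x_0)-\bA_{00}q(x_0)\big]1_{\mathcal E}\to0\quad\text{in }L^2.
\]
Hence $\limsup|\E\xi_0Z|\le C\limsup(\E\xi_0^21_{\mathcal E^c})^{1/2}$. The right side tends to zero as $L\to\infty$, because $\xi_0$ has a fixed square-integrable law. We conclude that $\E(\bA\xi)_0^2\to0$.

\smallskip\textit{Step 3: the projection is kept.} For $p\in V_k$ let $\mathbf p=(p(x_i))_{i=0}^n$. Suppose first that $p$ has smooth coefficients. Using the function of Lemma~\ref{degree}(a) as a competitor in the ridge problem gives $|\bA\mathbf p-\mathbf p|^2\le C_p\,n\Lambda_k/\sigma\ll n$. By exchangeability, $\E((\bA\mathbf p)_0-p(x_0))^2\to0$. For general $p\in V_k$ this expectation is at most $\|p\|^2_{L^2(\mu)}$, since $I-\bA$ is a contraction. By density, the convergence holds for $p=P_kg$.

Steps 2 and 3 give $(\bA y)_0\to(P_kg)(x_0)$ in $L^2$. Step 1 and \eqref{loo}, applied to $y$, now give the second half of \eqref{goal}. \qed

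\end{document}
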